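\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\biboptions{sort}

\begin{document}
\begin{frontmatter}

\title{On Throughput Capacity of Buffer-Limited MANETs beyond Two-Hop Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known closed-form capacities of cell-partitioned mobile ad hoc networks (MANETs) with finite relay buffers describe prescribed two-hop protocols. This paper studies the capacity over all causal schemes without coding. We assume $n$ nodes in source-destination pairs, i.i.d.\ mobility, transmission within cells, a fixed density of $d$ nodes per cell, and relay buffers of size $B$. An extremal inequality for independent sets gives an upper bound for every network size. We show that, as $n\to\infty$, the bound is attained when $B=o(n)$, when $B/n\to1/(2r)$ for an integer $r$ at or above an explicit threshold, and when $B/n$ exceeds a constant depending on $d$. In the second regime the capacity per active cell tends to $1-e^{-d}(1+d/r)^r$. Three hops attain this value, two hops cannot, and the threshold on $r$ is sharp. For the other small limits $b$ of $B/n$, we determine the capacity up to an additive $O(b^3)$. An intermediate range of $B/n$ remains open. For $d=2$ and $1\ll B\ll n$, the capacity is asymptotically more than $6.7$ times the optimized two-hop capacity of Liu, Sheng, Xu, Li and Jiang.
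\end{abstract}

\end{frontmatter}

\section{Introduction}

In a mobile ad hoc network (MANET), a node can carry the packets of other nodes until it meets their destinations. Storage is therefore a communication resource in such a network, and it is natural to ask how much throughput a given amount of storage can support.

The first capacity results were scaling laws. Per-node throughput vanishes in large static networks \cite{GK}, whereas mobility and two-hop relaying keep it bounded away from zero \cite{GT}. Neely and Modiano \cite{NM} then found the exact capacity of a cell-partitioned MANET. Their result includes a converse for all schemes, and it shows that two hops are optimal when buffers are unlimited.

For finite buffers, Liu, Sheng, Xu, Li and Jiang \cite{Liu} studied the 2HR-$\alpha$ scheme. In that scheme a transmitter that cannot reach its own destination tosses a coin of bias $\alpha$ to choose between sending its own packet and forwarding a relayed one. For $n$ nodes with relay buffers of size $B$, their main theorem gives the throughput capacity
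\begin{equation}\label{eq:liu}
T_c=p_{sd}+p_{sr}\left(1-\frac{\mathrm C_B\beta^B}{\sum_{i=0}^B \mathrm C_i\beta^i}\right),\quad
\mathrm C_i=\binom{n-3+i}{i},\quad \beta=\frac{\alpha}{1-\alpha},
\end{equation}
where $p_{sd}$ and $p_{sr}$ are the probabilities of a source-to-destination and a source-to-relay opportunity. Subsequent work added delay analysis and finite source buffers \cite{LiuDelay,LiuGeneral}.

All of these finite-buffer formulas fix the protocol in advance. They leave open how much the same network can carry when routing, scheduling and buffer management are chosen freely, and whether two hops are still enough. We study both questions in the model of \cite{NM,Liu}, with paired traffic, i.i.d.\ mobility, transmission within cells and fixed node density $d$. We allow every causal scheme that does not code packets.

Our contributions are the following.
\begin{itemize}
\item We associate a graph with the contents of the buffers and derive from it a closed-form upper bound on throughput. The bound holds for every scheme and every network size (Theorem~\ref{thm:upper}).

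\item We determine the capacity asymptotically, including its constant, in three regimes: $B=o(n)$; $B/n\to1/(2r)$ for integers $r\ge r_0(d)$; and $B\ge b_1(d)n$. For the remaining limits $b\le1/(2r_0)$ of $B/n$, our bounds differ by $O(b^3)$ (Theorem~\ref{thm:main}).

\item We prove that two-hop relaying is strictly suboptimal in the second regime, and that the threshold $r_0(d)$ cannot be lowered.

\item We compare the capacity with (\ref{eq:liu}), optimized over $\alpha$. For $1\ll B\ll n$ the asymptotic gain is at least $d^2/(1-(1+d)e^{-d})$, which exceeds $2$ at every density.
\end{itemize}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:framework} presents the schemes and the main result. Sections~\ref{sec:cases} and \ref{sec:numerical} contain case studies and numerical values. Related work and conclusions follow in Sections~\ref{sec:related} and \ref{sec:conclusion}, and the lemmas are proved in the appendices.

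\section{Preliminaries}\label{sec:prelim}

We describe the network, the admissible schemes and the notion of capacity. The main symbols are listed in Table~\ref{tab:notation}.

\begin{table}[t]
\centering
\caption{Main notations}\label{tab:notation}
\begin{tabular}{ll}
\hline
Symbol & Quantity\\ \hline
$n$, $B$ & Number of nodes, relay buffer size\\
$m^2$, $J$ & Number of cells, number of active cells per slot\\
$q$, $d$ & $1/m^2$, node density $nq$\\
$\sigma(u)$ & Partner of node $u$\\
$T^*$, $\chi$ & Capacity per flow, capacity per active cell\\
$G_t$ & Holding graph at the start of slot $t$\\
$\Psi(G)$ & Probability that a cell contains an edge of $G$\\ \hline
\end{tabular}
\end{table}

\subsection{System Models}

Time is slotted, and there are $m^2$ cells with $m\ge2$. In each slot every node chooses a cell uniformly at random, independently of the other nodes and of the past. The \emph{content} of a cell is the set of nodes in it. It contains each node independently with probability $q=1/m^2$.

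In each slot $J$ cells are active, following a schedule fixed in advance. In an active cell, one node may send one packet to one other node of that cell.

As in the local scheduling case study of \cite{Liu}, $n$ is even and the nodes form $n/2$ pairs. Node $u$ is the source of a flow to its partner $\sigma(u)$, and $\sigma(\sigma(u))=u$. A cell contains at least two nodes with probability $p_0$, and contains two partners with probability $p_1$, where
\[
p_0=1-(1-q)^n-nq(1-q)^{n-1},\qquad p_1=1-(1-q^2)^{n/2}.
\]

In asymptotic statements, $n\to\infty$ while $d=nq$ is fixed and $J/n$ is bounded away from zero. Implied constants may depend on $d$, on this lower bound, and on a positive limit of $B/n$ when one is specified. We have $p_1\sim d^2/(2n)$ and
\[
p_0\to\bar p:=1-(1+d)e^{-d}.
\]

\subsection{Node Model and Buffer Constraint}

Each node has an unlimited local queue for its own flow, and one relay buffer of $B$ packets shared by the flows that it relays. Relay buffers are initially empty. Sources always have packets to send. The upper bounds therefore also apply under any arrival process.

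\subsection{Routing Schemes}

A \emph{scheme} is any rule for choosing transmissions and for keeping or discarding packets. It may be randomized and centralized, and it may use the whole past and the present positions, but not future positions. It may copy packets and use any number of hops. Control information is free. Packets are not coded or split, and each copy in a relay buffer takes one place.

A transmission is \emph{relay-to-relay} (R-R) if its sender is not the source of the packet and its receiver is not the destination. A \emph{two-hop scheme} makes no R-R transmissions. The 2HR-$\alpha$ scheme is an example.

\subsection{Basic Definitions}

\textbf{Throughput}: A packet is \emph{delivered} when it first reaches its destination. The throughput of a flow is the lower limit, as $t\to\infty$, of its expected number of deliveries in $t$ slots divided by $t$. The throughput $T$ of a scheme is the minimum over all flows, and its \emph{normalized throughput} is $nT/J$.

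\textbf{Throughput Capacity}: $T^*$ is the supremum of $T$ over all schemes, and $\chi=nT^*/J$.

\textbf{Holding Graph}: $G_t$ is the simple undirected graph on the nodes in which $u$ and $v$ are adjacent if they are partners, or if at the start of slot $t$ one of them has in its relay buffer an undelivered packet for the other. For a graph $G$ on the nodes, $e(G)$ is its number of edges, and $\Psi(G)$ is the probability that a given cell contains both ends of some edge.

\section{Throughput Capacity Analysis}\label{sec:upper}

A delivery can occur only along an edge of the holding graph, and the buffers limit the number of edges. To exploit this we use an inequality of Sah, Sawhney, Stoner and Zhao \cite[Theorem~1.7]{SSSZ}: for every graph $G$ and every $x>0$,
\begin{equation}\label{eq:sssz}
\sum_{I\text{ independent in }G}x^{|I|}\ \ge\ \prod_{v}\bigl(1+(\deg v+1)x\bigr)^{1/(\deg v+1)},
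\end{equation}
with equality exactly for disjoint unions of cliques.

\begin{theorem}\label{thm:upper}
For all $n$, $m$, $J$ and $B$ in the model of Section~\ref{sec:prelim},
\begin{equation}\label{eq:upper}
\chi\le\min\left\{\Psi_B,\ \frac{d^2}{n}\Bigl(B+\frac12\Bigr),\ \frac{p_0+p_1}{2}\right\},
\end{equation}
where
\[
\Psi_B=1-(1-q)^n\left(1+\frac{(2B+2)q}{1-q}\right)^{n/(2B+2)}.
\]
\end{theorem}

\begin{proof}
The positions in slot $t$ are independent of $G_t$. Hence the expected number of deliveries in that slot is at most $J\,\E\Psi(G_t)$. We also have
\begin{equation}\label{eq:edges}
e(G_t)\le nB+n/2.
\end{equation}
The union bound $\Psi(G)\le e(G)q^2$ gives the second term of (\ref{eq:upper}).

Put $x=q/(1-q)$. Then $1-\Psi(G)$ is $(1-q)^n$ times the left side of (\ref{eq:sssz}). The function
\[
f(k)=\frac{\ln(1+kx)}{k}=\int_0^x\frac{\mathrm ds}{1+ks}
\]
is convex and decreasing for $k>0$. By (\ref{eq:edges}), the average of $\deg v+1$ in $G_t$ is at most $2B+2$. So (\ref{eq:sssz}) and Jensen's inequality give
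\[
1-\Psi(G_t)\ge(1-q)^ne^{nf(2B+2)}=1-\Psi_B.
\]

The third term is the bound of \cite{NM}. The first transmission of a packet differs from its delivery unless the source delivers it directly. Per slot, the expected number of transmissions is at most $Jp_0$, and that of direct deliveries is at most $Jp_1$. Thus $2nT\le J(p_0+p_1)$.
\end{proof}

If $B/n\to b>0$, then $\Psi_B\to\psi(b)$, where
\begin{equation}\label{eq:psi}
\psi(b)=1-e^{-d}(1+2bd)^{1/(2b)}.
\end{equation}
This function is increasing, tends to $0$ as $b\to0$, and satisfies $\psi(1/2)=\bar p$. We may therefore define an integer $r_0\ge2$ by
\begin{equation}\label{eq:r0}
r_0=r_0(d)=\min\left\{r\in\{1,2,\dots\}:\ \psi\Bigl(\frac1{2r}\Bigr)\le\frac{\bar p}{3}\right\}.
\end{equation}

\section{Holding Graph Framework}\label{sec:framework}

The proof of Theorem~\ref{thm:upper} shows what a good holding graph looks like. The difficulty is to maintain such a graph, since deliveries keep removing its edges. We give one scheme for each term of (\ref{eq:upper}) and then derive the capacity.

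\subsection{Small Buffers}

When $B=o(n)$, it is enough to keep the buffers nearly full, to give each stored packet its own edge, and to keep all degrees small. Two hops can do this.

\begin{lemma}\label{lem:small}
If $1\le B=o(n)$, some two-hop scheme has normalized throughput $\frac{d^2}{n}(B+\frac12)(1-O(B/n))$.
\end{lemma}

\begin{proof}
The scheme and its analysis are in \ref{app:small}.
\end{proof}

\subsection{Linear Buffers and the Third Hop}

When $B$ is proportional to $n$, a cell often contains several edges, of which only one can be used. By (\ref{eq:sssz}), the loss is smallest when the holding graph is a union of cliques. Once $u$ has delivered a packet to $v$, the edge $uv$ must then be restored in $o(n)$ slots. However, $u$ waits of order $n$ slots on average to meet the source $\sigma(v)$.

Our scheme lets each source place packets at random intermediate nodes, which pass them to the relays that need them. This takes only $o(n)$ extra places per node. The main work is to show that almost every meeting set aside for this purpose can be used.

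\begin{lemma}\label{lem:three}
Let $B/n\to b\in(0,1/(2r_0)]$ and $r=\lfloor1/(2b)\rfloor$. There is a scheme, in which every delivered packet follows a path of three hops, with normalized throughput at least
\[
\psi(b)-\frac{(1-2br)d^3}{6r^2}-o(1).
\]
\end{lemma}

\begin{proof}
The scheme and its analysis are in \ref{app:three}.
\end{proof}

The extra hop is unavoidable.

\begin{lemma}\label{lem:necessary}
Let $B/n\to1/(2r)$ for an integer $r\ge2$. Suppose that, along a sequence of values of $n$, some schemes have normalized throughput tending to $\psi(1/(2r))$. Then in the long run they make at least $J[\psi(1/(2r))-o(1)]$ R-R transmissions per slot in expectation. Moreover, $r\ge r_0$.
\end{lemma}

\begin{proof}
The proof is in \ref{app:necessary}.
\end{proof}

\subsection{Large Buffers}

To reach the last term of (\ref{eq:upper}), almost every active cell with two or more nodes must be used, and almost every packet must take only two hops. A preference for deliveries in cells with three or more nodes makes this possible with buffers of linear size.

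\begin{lemma}\label{lem:large}
There is a constant $b_1=b_1(d)$ such that, for $B\ge b_1n$, some two-hop scheme has normalized throughput $p_0/2-O(1/n)$.
\end{lemma}

\begin{proof}
The scheme and its analysis are in \ref{app:large}.
\end{proof}

\subsection{Derivation of $T^*$}

\begin{theorem}\label{thm:main}
(\textbf{Main result}) Consider the MANET of Section~\ref{sec:prelim}, with $n\to\infty$, $d$ fixed and $J/n$ bounded away from zero. Its capacity $T^*=(J/n)\chi$ over all causal schemes without coding has the following properties.
\begin{enumerate}
\item[(i)] If $1\le B=o(n)$, then
\[
\chi=\frac{d^2}{n}\Bigl(B+\frac12\Bigr)\bigl(1-O(B/n)\bigr).
\]
\item[(ii)] Let $B/n\to1/(2r)$ for an integer $r\ge2$. If $r\ge r_0$, then
\begin{equation}\label{eq:main}
\chi\to1-e^{-d}\Bigl(1+\frac dr\Bigr)^r,
\end{equation}
and the best normalized throughput of two-hop schemes has a strictly smaller upper limit. If $r<r_0$, then $\limsup\chi$ is strictly smaller than the right side of (\ref{eq:main}).
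\item[(iii)] If $B/n\to b\in(0,1/(2r_0)]$ and $r=\lfloor1/(2b)\rfloor$, then
\[
\psi(b)-\frac{(1-2br)d^3}{6r^2}-o(1)\ \le\ \chi\ \le\ \psi(b)+o(1).
\]
The subtracted term is less than $d^3/(6r^2(r+1))$, which is $O(b^3)$ as $b\to0$.
\item[(iv)] If $B\ge b_1(d)n$, then $\chi=p_0/2+O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds in (i), (iii) and (iv). Lemmas~\ref{lem:small}, \ref{lem:three} and \ref{lem:large} give the corresponding lower bounds. In (iii) we have $2b>1/(r+1)$, so $1-2br<1/(r+1)$. Taking $b=1/(2r)$ in (iii) gives (\ref{eq:main}).

Suppose that one of the strict inequalities in (ii) fails. By Theorem~\ref{thm:upper}, there is then a subsequence of schemes whose normalized throughput tends to $\psi(1/(2r))>0$. Either these schemes make no R-R transmissions, or $r<r_0$. Both cases contradict Lemma~\ref{lem:necessary}.
\end{proof}

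\begin{remark}
With unlimited buffers the normalized capacity is $(p_0+p_1)/2$ \cite{NM}. By (iv), a fixed ratio $B/n$ already achieves it up to $O(1/n)$. In contrast, (\ref{eq:old}) below shows that 2HR-$\alpha$ approaches it only if $B/n\to\infty$.
\end{remark}

\section{Case Studies}\label{sec:cases}

We now apply Theorem~\ref{thm:main} to local transmission scheduling (LTS) and to group-based transmission scheduling (GTS), the two cases examined in \cite{Liu}. Let $T_c^*$ be the maximum of (\ref{eq:liu}) over $\alpha$.

\subsection{Throughput Capacity under LTS}

Under LTS all cells are active, so $J=m^2$ and $T^*=\chi/d$. In particular, $T^*\sim(B+\frac12)/m^2$ when $1\le B=o(n)$.

\begin{corollary}\label{cor:gain}
Under LTS, $\liminf T^*/T_c^*$ is at least
\begin{enumerate}
\item[(a)] $d^2(2B+1)/(d^2+2\bar pB)>1$, if $B\ge1$ is fixed;
\item[(b)] $d^2/\bar p>2$, if $B\to\infty$ and $B=o(n)$;
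\item[(c)] $2$, if $B/n\to b\in(0,1/(2r_0)]$;
\item[(d)] $1+1/(2b)$, if $B/n\to b>b_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (\ref{eq:liu}) we have $p_{sd}=(J/n)p_1$ and $p_{sr}=(J/n)\alpha(p_0-p_1)$ \cite{Liu}. Put $x=B/(n-3+B)$. For $1\le i\le B$ we have $\mathrm C_{i-1}/\mathrm C_i=i/(n-3+i)\le x$. Hence $\beta\sum_{i<B}\mathrm C_i\beta^i\le x\sum_{i\le B}\mathrm C_i\beta^i$. So $\alpha$ times the bracket in (\ref{eq:liu}) is at most $\min\{\alpha,(1-\alpha)x\}\le x/(1+x)$, and
\begin{equation}\label{eq:old}
T_c^*\le\frac Jn\left(p_1+(p_0-p_1)\frac{B}{n-3+2B}\right).
\end{equation}
Let $K$ be Poisson with mean $d$. Then $\bar p=\Pr(K\ge2)<\E\binom K2=d^2/2$. Parts (a), (b) and (d) now follow from Theorem~\ref{thm:main} and (\ref{eq:old}).

For (c), note that $\psi(1/(2k))$ is the probability of a collision when $K$ balls are thrown into $k$ boxes. It is therefore at least $\bar p/k$. Let $r=\lfloor1/(2b)\rfloor$. Capacity is nondecreasing in $B$, so (\ref{eq:main}) with $r+1$ gives $\liminf\chi\ge\bar p/(r+1)$. By (\ref{eq:old}), $\limsup nT_c^*/J\le\bar pb/(1+2b)\le\bar p/(2r+2)$.
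\end{proof}

\subsection{Throughput Capacity under GTS}

Under GTS the cells are divided into a fixed number of classes that become active in turn, so $J$ is proportional to $m^2$. Suppose the transmission range is one cell, which is the setting $\nu=1$ simulated in \cite{Liu}. Then GTS is an instance of our model, and $p_{sd}$ and $p_{sr}$ have the form used in the last proof. This gives the following.

\begin{corollary}
Theorem~\ref{thm:main} and the bounds of Corollary~\ref{cor:gain} hold under GTS with a transmission range of one cell.
\end{corollary}

Larger transmission ranges, which (\ref{eq:liu}) also covers, are outside our model.

\section{Numerical Results and Discussions}\label{sec:numerical}

Both networks simulated in \cite{Liu} have $d=2$. At this density $\bar p/3\approx0.1980$, $\psi(1/14)\approx0.2140$ and $\psi(1/16)\approx0.1933$. Thus $r_0=8$, and Theorem~\ref{thm:main}(iii) covers all $b\le1/16$. The gain in Corollary~\ref{cor:gain}(b) is $4/\bar p\approx6.73$.

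Table~\ref{tab:values} evaluates Theorem~\ref{thm:main}(iii) and (\ref{eq:old}). The bounds on $T^*$ coincide when $1/(2b)$ is an integer, and they differ by less than $0.3\%$ at $b=1/25$.

\begin{table}[ht]
\centering
\caption{Limits as $n\to\infty$ under LTS with $d=2$ and $B/n\to b$ (rounded)}\label{tab:values}
\begin{tabular}{ccccc}
\hline
$b$ & $T^*$ at least & $T^*$ at most & $T_c^*$ at most & Gain at least\\ \hline
$1/100$ & 0.0191 & 0.0191 & 0.0029 & 6.5\\
$1/25$ & 0.0672 & 0.0674 & 0.0110 & 6.1\\
$1/20$ & 0.0810 & 0.0810 & 0.0135 & 6.0\\
$1/16$ & 0.0967 & 0.0967 & 0.0165 & 5.8\\ \hline
\end{tabular}
\end{table}

These values are computed from the formulas, not simulated. The three-hop scheme is centralized, and our bound on its relative loss decays only as $n^{-1/8}$. Its role is to identify the capacity of large networks.

\section{Related Work}\label{sec:related}

The closest work is \cite{Liu}, from which we take the buffer model and the problem. Its precursor \cite{LiuPIMRC} and the extensions \cite{LiuDelay,LiuGeneral} also analyze fixed two-hop protocols. In particular, the capacity formula of \cite{LiuGeneral} is (\ref{eq:liu}) at $\alpha=1/2$. Exact capacities with converses for all schemes were obtained for unlimited buffers in \cite{NM,UN}. Herdtner and Chong \cite{HC} bounded finite-buffer throughput by $O(\sqrt{B/n})$ in their model. The order $B/n$ is not new here: it is achieved in \cite{Liu}, and it is what the delay-throughput tradeoff of \cite{NM} suggests through Little's law. Our results concern the constants, the nonlinear dependence on $B/n$, and the number of hops.

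Inequality (\ref{eq:sssz}) extends a theorem of Cutler and Radcliffe \cite{CR} on regular graphs. The proof of Lemma~\ref{lem:necessary} uses Goodman's triangle count and the clique bound of Moon--Moser and Khad\v{z}iivanov--Nikiforov, for which we refer to \cite{Reiher}.

Several ingredients of our schemes have precedents. Routing through random intermediate nodes goes back to Valiant and Brebner \cite{VB}. Building an almost perfect matching while keeping the unmatched part random is in the spirit of R\"odl \cite{Rodl}. Limits per destination in a shared buffer were studied by Kamoun and Kleinrock \cite{KK}. Trying several neighbors for a delivery appears in probing-based relaying \cite{Probe}. Exponential drift functions, used in \ref{app:large}, are standard \cite{Hajek}.

\section{Conclusion}\label{sec:conclusion}

For cell-partitioned MANETs with paired traffic and i.i.d.\ mobility, we bounded the throughput of all causal schemes without coding, and showed that the bound is asymptotically attained in three buffer regimes. Two hops suffice for sublinear buffers and for large linear buffers. At $B/n\to1/(2r)$ with $r\ge r_0$, three hops suffice and two do not.

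We have not determined the capacity for $1/(2r_0)<b<b_1$. A gap of $O(b^3)$ also remains for smaller $b$ when $1/(2b)$ is not an integer. Coding, longer transmission ranges and mobility with memory are further open directions.

\appendix

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

Identify the nodes with $\mathbb Z_n$ so that $\sigma(u)=u+n/2$. Each active cell applies the following rules to the state at the start of the slot. A sender keeps no copy of the packet it sends.
\begin{enumerate}
\item If the cell contains edges of $G_t$, choose one uniformly and deliver a packet along it. For an edge between partners, a fair coin chooses the direction.
\item Otherwise, if the cell has exactly two nodes, a fair coin names one of them $s$ and the other $u$. Let $v=\sigma(s)$. Node $s$ sends a new packet to $u$ provided that $u$ has room, $v-u\in\{1,\dots,n/2-1\}$, $u$ holds no packet for $v$, and fewer than $4B$ relays hold a packet for $v$.
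\end{enumerate}

In one slot a node receives at most one packet and a source sends at most one. So at most $4B$ relays ever hold packets for a given destination, and $G_t$ has maximum degree at most $5B+1$. The rules also ensure that different stored packets give different edges, none of them between partners. Hence $e(G_t)$ equals $n/2$ plus the number of stored packets.

Suppose $u$ has room. Among the $n/2-1$ destinations $v$ allowed for $u$, at most $B$ already have a packet at $u$, at most $n/4$ have $4B$ holders, and at most $5B+1$ have $\sigma(v)$ adjacent to $u$. For large $n$, at least $n/5$ remain. Thus $u$ receives a relay packet with probability at least
\[
\frac n5\cdot\frac J2\,q^2(1-q)^{n-2},
\]
which is bounded away from zero.

In any state, $u$ delivers a relay packet with probability at most $BJq^2=O(B/n)$. Its total numbers of receptions and deliveries of relay packets differ by at most $B$. So the long-run expected fraction of slots in which $u$ has room is $O(B/n)$. The long-run average of $\E e(G_t)$ is therefore at least $n(B+\frac12)(1-O(B/n))$.

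Given that a cell contains a particular edge, it contains another edge with probability at most $10Bq+n(B+1)q^2=O(B/n)$. The two terms count the edges that meet the given edge and those disjoint from it. Hence $\Psi(G_t)\ge e(G_t)q^2(1-O(B/n))$.

The scheme makes $J\,\E\Psi(G_t)$ deliveries in slot $t$ in expectation. It is invariant under translations of $\mathbb Z_n$, so the flows share these equally. Since $nq^2=d^2/n$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

Put
\[
\varepsilon=n^{-1/8},\qquad L=\lceil\varepsilon n\rceil,\qquad M=\lceil\varepsilon^3n\rceil,\qquad g=2\lfloor n/(2r)\rfloor,\qquad N=rg.
\]
A \emph{frame} consists of $L$ slots, and a \emph{period} consists of $n$ frames. At the start of each period, empty all relay buffers and relabel the nodes by a uniformly random permutation that commutes with $\sigma$. All flows then have the same throughput, so it suffices to count the deliveries in one period. Only $N$ of the nodes take part in a period, and contents are restricted to these nodes. A source can send a discarded packet again later, so discarding loses no data.

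\medskip\noindent\textbf{Step 1: the target graph.}
Divide the $N$ nodes into $r\ge2$ \emph{groups}. Each group is a copy of $\mathbb Z_g$ in which $\sigma(u)=u+g/2$. Let $D=\min\{B-2L,\ g/2-1\}$, so that $D/n\to b$. Let $\Gamma$ be the directed graph with arcs $(u,u+1),\dots,(u,u+D)$ inside each group. It has no opposite arcs and no arcs between partners.

For each arc $(u,v)$, node $u$ reserves one buffer place for a packet destined for $v$. It uses $2L$ further places as a \emph{staging area}.

Since $b>1/(2r+2)\ge1/(3r)$, we have $D\ge g/3$ for large $n$. Any three nodes of a group then contain an arc. A group has $g(g-1-2D)/2$ nonadjacent pairs. Writing $y=d/r$ and $\theta=2br\in(2/3,1]$, we obtain
\[
\Psi(\Gamma)\to\psi^-:=1-e^{-d}z^r,\qquad z=1+y+(1-\theta)y^2/2.
\]
Here $z<e^y$, so $\psi^->0$. Also $\psi(b)=1-e^{-d}z_0^r$ with $z_0=(1+\theta y)^{1/\theta}$. By Taylor's theorem, for some $\xi\in(0,y)$,
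\[
z-z_0=(1-\theta)(2\theta-1)(1+\theta\xi)^{1/\theta-3}\,\frac{y^3}{6}\in\Bigl[0,\ (1-\theta)\frac{y^3}{6}\Bigr].
\]
Consequently
\begin{equation}\label{eq:gap}
\psi(b)-\psi^-\le e^{-d}rz^{r-1}(z-z_0)\le\frac{(1-2br)d^3}{6r^2}.
\end{equation}

Call a content \emph{spread} if it has at least two nodes and no two of them are in the same group. Let $\rho$ be the probability of this event. The probability of having two nodes in one group tends to $\psi(1/(2r))$. Hence $\psi^-\le\psi(1/(2r))$ and, as $r\ge r_0$,
\[
\rho\to\bar p-\psi(1/(2r))\ge2\psi(1/(2r)).
\]
It follows that $\tau:=\min\{\Psi(\Gamma),\rho/2\}$ tends to $\psi^-$. By (\ref{eq:gap}), it is enough to achieve normalized throughput $\tau(1-O(\varepsilon))$.

\medskip\noindent\textbf{Step 2: independent contents.}
Different cells in one slot have dependent contents. We remove this dependence by a coupling. Number the active cells of each slot $1,\dots,J$, and split these numbers into \emph{lanes} of between $\varepsilon n$ and $3\varepsilon n$ cells.

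Fix a lane of $\ell$ cells, a slot and a node. Let $R$ be the set of cells of the lane that contain the node, so that $\Pr(R=\{j\})=q$ for each $j$. Let $R'$ contain each cell of the lane independently with probability $q$. Under a maximal coupling,
\[
\Pr(R=R'=\{j\})=q(1-q)^{\ell-1}\ge q-\ell q^2.
\]
Thus $j$ belongs to exactly one of $R$ and $R'$ with probability at most $2\ell q^2$. The scheme samples $R'$ from its conditional law given $R$, using fresh randomness for each node, lane and slot. The \emph{virtual content} of cell $j$ is the set of nodes with $j\in R'$.

An active cell in a given slot is called a \emph{turn}. Within one lane, the virtual contents of all turns are independent, and each has the law of a real content. A turn is \emph{faithful} if its virtual and real contents agree. It is unfaithful with probability at most $2n\ell q^2=O(\varepsilon)$. We will not need independence between lanes.

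\medskip\noindent\textbf{Step 3: three types of turns.}
Each turn receives a type, based on its virtual content and fresh randomness.
\begin{itemize}
\item If the virtual content contains an arc of $\Gamma$, then with probability $\tau/\Psi(\Gamma)$ the turn is a \emph{call} of a uniformly chosen arc in it.
\item If the virtual content is spread, the turn is an \emph{injection} with probability $\tau/\rho$ and a \emph{handover} with probability $\tau/\rho$. In both cases it is given a uniformly chosen ordered pair of distinct nodes from the virtual content.
\end{itemize}
All other turns are idle. Each of the three types has probability $\tau$.

Rotations of individual groups and permutations of the groups preserve $\Gamma$. So the pair of an injection or handover is uniform on the $N(N-g)$ ordered pairs of nodes in different groups, which we call \emph{cross pairs}. For the same reason, the law $\mu(u,v)$ of a called arc has uniform marginals. It also satisfies $\mu(u,v)\le q^2/\tau=O(n^{-2})$.

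Packets are sent only in faithful turns. In a faithful call of $(u,v)$, node $u$ delivers the packet in place $(u,v)$, if there is one. In a faithful injection with pair $(s,w)$, source $s$ sends a new packet to the staging area of $w$. That packet is discarded if it is still there at the end of the next frame. A node receives at most one packet per slot, so $2L$ staging places suffice.

\medskip\noindent\textbf{Step 4: the handover rule.}
Fix a lane and a frame $f<n$. For each destination $v$, form two lists from the turns of this lane and frame, whether faithful or not.
\begin{itemize}
\item The \emph{supply list} records $w$ for each injection with pair $(\sigma(v),w)$.
\item The \emph{demand list} records $u$ for each call of an arc $(u,v)$.
\end{itemize}
Conditional on the types of the turns and on the destinations concerned, all entries are independent. Supply entries are uniform outside the group of $v$, and demand entries have law $N\mu(\cdot,v)$. Extend each list to an infinite sequence by independent \emph{filler} entries with the same law. All entries of the $2N$ infinite lists are then independent.

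During frame $f+1$, the lane keeps a window of $M$ entries from each list, starting with the first $M$. Denote the windows of $v$ by $W_{v,1},\dots,W_{v,M}$ for supply and $U_{v,1},\dots,U_{v,M}$ for demand. Given the windows, let $\pi$ be the law of the cross pair $(W_{v,i},U_{v,j})$ when the triple $(v,i,j)$ is uniform on its $NM^2$ values. Couple a uniform triple with a uniform cross pair $(w,u)$ so that the probability of
\begin{equation}\label{eq:match}
(W_{v,i},U_{v,j})=(w,u)
\end{equation}
is as large as possible. Then (\ref{eq:match}) fails with probability equal to the total variation distance between $\pi$ and the uniform law.

In a handover with pair $(w,u)$, the scheme samples $(v,i,j)$ from this coupling conditional on $(w,u)$. The handover \emph{succeeds} if all of the following hold:
\begin{enumerate}
\item[(H1)] equality (\ref{eq:match}) holds;
\item[(H2)] neither selected entry is a filler;
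\item[(H3)] this turn and the turns that produced the selected entries are faithful;
\item[(H4)] place $(u,v)$ is empty.
\end{enumerate}
In that case $w$ sends the packet of the selected supply entry to $u$, which stores it in place $(u,v)$. Whether or not the handover succeeds, each selected entry is replaced by the next entry of its list that has not yet entered the window. So no entry is selected twice. The turns of one slot are processed in the order of their cells. Handovers in the first frame are ignored.

This scheme is causal, respects the buffer limit, and makes at most one transmission in each active cell.

\medskip\noindent\textbf{Step 5: almost all handovers succeed.}
Condition on the types of all turns of the lane in frame $f+1$. The pair of each handover is uniform and independent of the lists and of the earlier triples. By the construction of the coupling, its triple is then uniform and independent of the lists and of the earlier triples. Hence the triples are i.i.d.\ and independent of the lists.

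The earlier triples determine which list positions occupy the windows, and these positions are distinct. Therefore, \emph{just before each handover, the window entries are independent and have their original laws}.

Let $h=\tau\ell L/N=\Theta(\varepsilon^2n)$. The lane has $Nh$ handovers in frame $f+1$ in expectation. We show that each of the four conditions spoils $O(\varepsilon Nh)$ of them in expectation.

\emph{Condition (H1).} Fix a cross pair $(w,u)$. For $v$ in the group of $u$, let $X_v$ count the occurrences of $w$ in the supply window of $v$, and let $Y_v$ count those of $u$ in its demand window. These are independent binomial variables with means $M/(N-g)$ and $MN\mu(u,v)$. Both means are $O(M/n)=o(1)$, so both second moments are $O(M/n)$. We have $\pi(w,u)=(NM^2)^{-1}\sum_vX_vY_v$ and $\sum_v\mu(u,v)=1/N$. Therefore
\[
\E\pi(w,u)=\frac1{N(N-g)},\qquad
\operatorname{Var}\pi(w,u)\le\frac{\sum_v\E X_v^2\,\E Y_v^2}{N^2M^4}=O\Bigl(\frac1{n^3M^2}\Bigr).
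\]
Summing the standard deviations over all cross pairs bounds the expected total variation distance by $O(\sqrt n/M)=O(\varepsilon)$.

\emph{Condition (H2).} Let $S_v$ be the number of triples with first coordinate $v$, and let $A_v$ be the number of non-filler entries in one of the two lists of $v$. Both are binomial with mean $h$. Only the first $M+S_v$ entries of the list ever enter its window. So the expected number of fillers selected from it is at most
\[
\E(M+S_v-A_v)^+\le M+2\sqrt h=O(\varepsilon h).
\]
Summing over the $2N$ lists gives the claim.

\emph{Condition (H3).} Each unfaithful turn spoils at most one handover. The expected number of unfaithful turns of the lane in the two frames is $O(\varepsilon\ell L)=O(\varepsilon Nh)$.

\emph{Condition (H4).} Suppose only (H4) fails. The selected demand entry comes from a faithful call of $(u,v)$ in frame $f$, and that call left the place empty. So another handover filled the place in frame $f$ or $f+1$. That handover answered a different faithful call of $(u,v)$ in frame $f-1$ or $f$, possibly in another lane.

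Two faithful calls of one arc lie in different slots, since real cells are disjoint. Given a faithful call of $(u,v)$, the probability that $u$ and $v$ share an active cell in another slot of those two frames is at most $2LJq^2=O(\varepsilon)$. The lane has $Nh$ calls in frame $f$ in expectation, and each is selected at most once. This proves the claim for (H4).

\medskip
Summing over lanes and frames, a period has $(n-1)LJ\tau(1-O(\varepsilon))$ successful handovers in expectation. A packet in a reserved place stays there until it is delivered or the period ends. At most $nB=O(\varepsilon nLJ)$ packets remain at the end. The normalized throughput is therefore $\tau(1-O(\varepsilon))$, as required. \qed

\section{Proof of Lemma~\ref{lem:necessary}}\label{app:necessary}

Write $\psi_r=\psi(1/(2r))$. Choose a horizon $H$ with $H/n\to\infty$, so large that the expected number of deliveries in $H$ slots is at least $(\psi_r-o(1))JH$. We may also require that the expected R-R rate over these slots is within $o(J)$ of its long-run lower limit. Let $t$ be uniform on $\{1,\dots,H\}$. Expectations below include the choice of $t$.

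\medskip\noindent\textbf{Step 1: the holding graph is close to a union of cliques.}
Let $G$ satisfy (\ref{eq:edges}), and put $\delta=2e(G)/n^2\le1/r+o(1)$. Let $x_1,x_2,\dots$ be independent uniform nodes. Define
\begin{itemize}
\item $i_k$, the probability that $x_1,\dots,x_k$ span no edge;
\item $\eta_1$, the variance of $\deg(x_1)/n$;
\item $\eta_2$, the probability that $x_1x_2$ and $x_2x_3$ are edges and $x_1x_3$ is not.
\end{itemize}
Then $i_2=1-\delta$, and inclusion-exclusion gives
\[
i_3=1-3\delta+3(\delta^2+\eta_1)-(\delta^2+\eta_1-\eta_2)=(1-\delta)(1-2\delta)+2\eta_1+\eta_2.
\]
Let $i_k^*=k!\binom rk r^{-k}$. The function $(1-\delta)(1-2\delta)$ decreases on $[0,3/4]$, so $i_3\ge i_3^*+2\eta_1+\eta_2-o(1)$.

For $k\ge4$ we use the following classical bound \cite[Eq.~(1.1) and Proposition~3.1]{Reiher}: a graph with $n$ vertices and at least $(1-1/r)n^2/2$ edges has at least $\binom rk(n/r)^k$ cliques of size $k$. The complement of $G$ meets this hypothesis after adding $o(n^2)$ edges, which create $o(n^k)$ cliques. Hence $i_k\ge i_k^*-o(1)$. For $k>r$ we simply have $i_k^*=0$.

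The size of a content tends to a Poisson variable with mean $d$. So, uniformly in $G$,
\[
1-\Psi(G)=e^{-d}\sum_k\frac{d^k}{k!}i_k+o(1),\qquad\text{while}\qquad 1-\psi_r=e^{-d}\sum_k\frac{d^k}{k!}i_k^*.
\]
It follows that
\[
\psi_r-\Psi(G)\ge e^{-d}\left[\frac{d^2}{2}\Bigl(\frac1r-\delta\Bigr)+\frac{d^3}{6}(2\eta_1+\eta_2)\right]-o(1).
\]
Since $\E\Psi(G_t)\ge\psi_r-o(1)$, the parameters of $G_t$ satisfy
\begin{equation}\label{eq:stability}
\E\bigl(|\delta-1/r|+\eta_1+\eta_2\bigr)=o(1).
\end{equation}

Call a pair of nodes \emph{typical} in $G$ if both degrees lie in $[0.95n/r,\,1.05n/r]$ and one of the following holds:
\begin{itemize}
\item the nodes are adjacent and have at least $0.9n/r$ common neighbors;
\item the nodes are nonadjacent and have at most $0.1n/r$ common neighbors.
\end{itemize}
By (\ref{eq:stability}), the expected number of nodes that violate the degree condition in $G_t$ is $o(n)$. An atypical pair that meets the degree condition lies in at least $0.05n/r$ of the triples counted by $\eta_2$. So $G_t$ has $o(n^2)$ atypical pairs in expectation.

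Call a pair \emph{multiple} if its two relay buffers together hold at least two copies of undelivered packets for each other. There are at most $nB+n/2-e(G_t)$ multiple pairs at time $t$. By (\ref{eq:stability}), this is $o(n^2)$ in expectation.

\medskip\noindent\textbf{Step 2: edges persist.}
Fix a small $\varepsilon>0$, independent of $n$, and let $L=\lceil\varepsilon n\rceil$. Implied constants below do not depend on $\varepsilon$. Consider the interval of slots $t,\dots,t+L-1$. As $L/H\to0$, the graph $G_{t+L}$ also has $o(n^2)$ atypical pairs in expectation.

Call a node \emph{busy} if it has more than $0.1n/r$ neighbors in $G_{t+L}$ that are not its neighbors in $G_t$. A transmission creates at most one edge. So there are at most $20rJL/n=O(\varepsilon n)$ busy nodes.

Suppose that $uv$ is an edge of $G_t$, that the pair is typical in both graphs, and that neither node is busy. By the degree conditions, each of the two nodes loses at most $0.2n/r$ neighbors between the two graphs. They still have at least $0.5n/r$ common neighbors in $G_{t+L}$. Since the pair is typical there, $uv$ is an edge of $G_{t+L}$.

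\medskip\noindent\textbf{Step 3: persistence requires R-R transmissions.}
The interval contains at least $(\psi_r-o(1))JL$ deliveries in expectation. Set aside a delivery between $u$ and $v$ in each of the following cases.
\begin{enumerate}
\item[(a)] The nodes are partners. This removes $O(L)$ deliveries in expectation.
\item[(b)] They are not partners, and during the interval they share a cell twice, or $u$ shares a cell with $\sigma(v)$, or $v$ shares a cell with $\sigma(u)$. This removes at most $n^2\cdot Lq\cdot3Lq=O(\varepsilon^2n^2)$ deliveries in expectation.
\item[(c)] One of them is busy. A node takes part in at most one delivery per slot, so this removes $O(\varepsilon nL)=O(\varepsilon^2n^2)$ deliveries.
\item[(d)] The pair is multiple at time $t$, or atypical in $G_t$ or $G_{t+L}$. After (a) and (b), each pair accounts for at most one delivery. So this removes $o(n^2)$ more in expectation.
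\end{enumerate}

Consider a remaining delivery. We claim that during the interval one of $u,v$ receives a packet destined for the other. If not, the delivered packet was already held at time $t$, so $uv$ is an edge of $G_t$. By (d) it was the only packet supporting that edge, so $uv$ is not an edge of $G_{t+L}$. This contradicts Step~2.

By (b), the sender in this reception is not the source of the packet, so the transmission is R-R. Its receiver and destination determine the pair $\{u,v\}$. Different remaining deliveries therefore give different R-R transmissions. Their expected number in the interval is at least
\[
\psi_rJL-O(\varepsilon^2n^2)-o(n^2).
\]
Divide by $JL=\Theta(\varepsilon n^2)$, let $n\to\infty$, and then let $\varepsilon\to0$. Since $t$ is uniform and $L/H\to0$, this proves the first assertion.

Finally, neither the first transmission of a packet nor its delivery is R-R, and the two coincide only for a direct delivery. Counting all transmissions in the $H$ slots gives $p_0\ge3\psi_r-p_1-o(1)$. Hence $\psi_r\le\bar p/3$, which means $r\ge r_0$. \qed

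\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

In each active cell with at least two nodes, order the nodes uniformly at random. Call the first two $u$ and $y$, and the third, if there is one, $z$. Node $u$ acts as the relay and applies the first rule that is possible.
\begin{enumerate}
\item If $z$ exists and the relay buffer of $u$ has a packet for $z$, deliver it.
\item If the relay buffer of $u$ has a packet for $y$, deliver it.
\item If $y\ne\sigma(u)$ and $u$ has room, receive a new packet from the source $y$.
\end{enumerate}
Senders keep no copies.

Fix $u$. Its numbers of stored packets for the various destinations form a finite Markov chain. The chain can always return to the empty state, so it has a unique stationary law on the states reachable from there. We show that under this law the buffer is full with probability $O(1/n)$.

\medskip\noindent\textbf{Transition probabilities.}
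Let $a_2$ and $a_3$ be the probabilities that $u$ acts as the relay in a cell with exactly two nodes and with at least three nodes, respectively. Both are bounded away from zero, and $a:=a_2+a_3=(J/n)p_0$. There is a constant $A\ge1$, depending only on $d$, such that $a\le Aa_3$ for large $n$.

For each pair $P=\{v,\sigma(v)\}$ not containing $u$, let $Z_P$ be the number of packets that $u$ holds for members of $P$. Node $u$ accepts a packet for $v$ only when it holds none for $\sigma(v)$. So all packets counted by $Z_P$ have the same destination. In one slot at most one $Z_P$ changes, and it changes by one. Let $p_P^+$ and $p_P^-$ be the probabilities that $Z_P$ increases and decreases.

Suppose $u$ holds packets for $k$ distinct destinations. If $Z_P>0$, then
\[
p_P^-=\frac{1}{n-1}\Bigl(a_2+a_3+a_3\frac{n-1-k}{n-2}\Bigr),\qquad
p_P^+\le\frac1{n-1}\Bigl(a_2+a_3\frac{n-2-k}{n-2}\Bigr).
\]
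In particular,
\[
p_P^--p_P^+\ge\frac{a_3}{n-1},\qquad p_P^+\le\frac{a}{n-1},\qquad p_P^-\le\frac{2a}{n-1}.
\]
If $Z_P=0$, then $p_P^-=0$ and $p_P^+\le2a/(n-1)$.

\medskip\noindent\textbf{Drift.}
For $1<\kappa\le1+1/(2A)$, put
\[
V_\kappa=\sum_P\kappa^{Z_P},\qquad \gamma_\kappa=\frac{(\kappa-1)a_3}{2\kappa(n-1)}.
\]
If $Z_P>0$, the expected change of $\kappa^{Z_P}$ in one slot is
\[
\kappa^{Z_P-1}(\kappa-1)(\kappa p_P^+-p_P^-)\le-\gamma_\kappa\kappa^{Z_P}.
\]
If $Z_P=0$, it is at most $6A\gamma_\kappa\le-\gamma_\kappa+7A\gamma_\kappa$. There are fewer than $n/2$ pairs, so the one-slot change $\Delta V_\kappa$ satisfies
\begin{equation}\label{eq:drift}
\E[\Delta V_\kappa\mid\text{state}]\le-\gamma_\kappa(V_\kappa-4An).
\end{equation}

Now fix $\kappa=\sqrt{1+1/(2A)}$ and work in stationarity. Applying (\ref{eq:drift}) with $\kappa^2$ gives $\E V_{\kappa^2}\le4An$. Hence
\[
\E(\Delta V_\kappa)^2\le\frac{3a(\kappa-1)^2}{n-1}\,\E V_{\kappa^2}=O(1).
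\]
Let $W=(V_\kappa-4An)^+$. For all real $x$ and $s$ we have $((x+s)^+)^2\le(x^+)^2+2x^+s+s^2$. Stationarity of $W^2$ and (\ref{eq:drift}) therefore give
\[
0\le-2\gamma_\kappa\E W^2+O(1).
\]
Since $\gamma_\kappa=\Theta(1/n)$, we get $\E W^2=O(n)$.

Set $b_1=(4A+1)/(\kappa-1)$, and let $B\ge b_1n$. We have $V_\kappa\ge(\kappa-1)\sum_PZ_P$, so a full buffer forces $W\ge n$. By Markov's inequality this has probability $O(1/n)$.

\medskip\noindent\textbf{Throughput.}
When $u$ acts as the relay, it receives or delivers a packet unless $y=\sigma(u)$ or its buffer is full. So its reception and delivery rates add up to $a-O(1/n)$. The two rates are equal in stationarity, so each is $a/2-O(1/n)$. The scheme is invariant under all permutations that commute with $\sigma$, so the $n$ flows share the deliveries of the $n$ relays equally. The normalized throughput is $(n/J)(a/2-O(1/n))=p_0/2-O(1/n)$. \qed

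\end{document}
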